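# The Price of Dropping the Lyapunov Condition in Average-Cost Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost-shaping linear program of de Farias and Van Roy has a performance bound that needs no Lyapunov function but contains a factor depending on the program's own output. We determine what can be guaranteed in advance. Consider finite Markov decision processes in which all policies have mixing time at most $z$ and the basis approximates every perturbed differential cost function within $\epsilon\psi$. Assume that the mean of the slack function $\psi$ at most doubles in one step and is kept under control by optimal policies. Let $\Gamma(t)$ bound this mean after $t$ steps of an arbitrary policy, and let $N$ solve $\epsilon N^2\Gamma(N)\approx z$. With the best restart probability, positive restart distribution, penalty, and tie-breaking, the worst-case loss of the program is of order $z/N$. This equals $\sqrt{\epsilon z}$ for constant $\Gamma$, $z(\epsilon/z)^{1/(k+2)}$ for growth of degree $k$, and only $z/\log(z/\epsilon)$ for exponential growth. Unless NP = RP, the same order is optimal among all polynomial-time algorithms that output stationary policies, on problems with combinatorial action sets whose linear programs are efficiently solvable. We also show that, on countable state spaces, the published bound is false as stated.

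*Key words:* approximate dynamic programming; linear programming; average cost; Lyapunov functions; lower bounds

## 1. Introduction.

Approximate linear programming fits a combination of basis functions to the value function of a Markov decision process (MDP). In large problems the fit is measured in a weighted maximum norm, so that an error of $\epsilon\psi(x)$ is tolerated at state $x$. The analysis of de Farias and Van Roy [2] requires $\psi$ to be a Lyapunov function for *every* policy. Their cost-shaping linear program (LP) [3] was designed to remove this requirement in average-cost problems. It restarts the process with probability $\delta$ at each step and allows the Bellman inequalities to be violated by a multiple of $\psi$, at a price $\eta$. Its loss is bounded by a quantity of order

$$\frac{\eta\max(\theta,1)}{\delta}\,\epsilon+z\delta .$$

Here $z$ is a mixing time, and $\eta$ need only be comparable to the mean of $\psi$ under an *optimal* policy.

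**What the bound leaves open.** The factor $\theta$ compares the restart distribution with the stationary distribution of the policy that the LP produces. If the parameters could be tuned to keep $\theta$ and $\eta$ bounded, the loss would be $O(\sqrt{\epsilon z})$, however badly the other policies behave. Parameter selection is posed as an open problem in [3]. We show that in general no such tuning exists, and we find the rate that takes the place of $\sqrt{\epsilon z}$.

**A growth law.** We consider finite MDPs in which the basis is accurate for every restart probability, every policy has mixing time at most $z$, the mean of $\psi$ at most doubles in one step, and optimal policies keep $\psi$ under control. Let $\Gamma(t)$ bound the mean of $\psi$ after $t$ steps of the worst policy. The table gives the order of the worst-case loss as $\epsilon/z\to0$. Each entry is both an upper and a lower bound.

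| Growth of $\Gamma$ | Best weights, chosen by an oracle | Best-tuned LP; best polynomial-time planner |
|---|---|---|
| constant | $\epsilon$ | $\sqrt{\epsilon z}$ |
| degree $k$ | $z(\epsilon/z)^{1/(k+1)}$ | $z(\epsilon/z)^{1/(k+2)}$ |
| exponential | $z/\log(z/\epsilon)$ | $z/\log(z/\epsilon)$ |

Thus the worst policy, which cost shaping removes from the statement of the bound, still determines the attainable performance. The last row is the case in which nonoptimal policies obey no drift condition beyond the one-step bound.

The lower bound for the LP is unconditional. It holds, with the given slack function, for every restart probability in $(0,1)$, every positive restart distribution, and every penalty. The matching upper bound allows a favorable choice among optimal solutions and greedy actions.

**Other algorithms.** The lower bound for planners assumes NP ≠ RP and concerns algorithms that output stationary policies. It holds on problems whose LP can be solved exactly in polynomial time, and it lets the planner change the slack function or abandon linear programming. The version that is sharp up to a constant uses combinatorial action sets. For polynomial growth, three actions suffice to make the exponent optimal.

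**Countable state spaces.** The bound of [3] is stated for countable state spaces, with basis functions that are integrable under an optimal policy. We give a counterexample with bounded costs, $\theta<1$, and arbitrarily small approximation error.

**Literature review.** Veatch [16] improves the average-cost bounds that involve mixing times. Desai et al. [5] replace the single slack variable by one for each state. Fixed-point choices of state-relevance weights are studied in [4, 11, 12]. Lower bounds for planning with linear value functions appear in [6, 9, 17], and Petrik and Zilberstein [13] show that minimizing the Bellman residual is NP-hard. To our knowledge, the dependence of the attainable loss on the growth of $\psi$ has not been determined before. Section 7 gives a closer comparison and identifies the ideas we borrow.

**Paper organization.** Section 2 defines the class of problems. Sections 3, 4, and 5 treat the tuned LP, polynomial-time planners, and arbitrary weights. Section 6 presents the countable-state example, and §7 discusses prior work. Proofs are in Appendix A.

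## 2. Problem formulation.

Except in §6, the state and action sets are finite. Action $a$ has cost vector $g_a\ge0$ and transition matrix $P_a$. A *policy* $u$ is stationary and possibly randomized, with cost vector $g_u$ and transition matrix $P_u$. An *instance* consists of an MDP, a reference state $x_0$, a slack function $\psi\ge1$, and a matrix $\Phi$ of $K$ basis functions whose span contains $\mathbf 1$. We write $\|f\|_{\infty,1/\psi}=\max_x|f(x)|/\psi(x)$.

### 2.1. Perturbation via restart.

Let $\alpha\in(0,1)$ and $\delta=1-\alpha$. Let $J^*=J^*_\alpha$ be the optimal $\alpha$-discounted cost-to-go. If the process restarts from a distribution $c$ with probability $\delta$ at each step, then policy $u$ has stationary distribution

$$\pi_{\alpha,u}^T=\delta c^T(I-\alpha P_u)^{-1}$$

and average cost $\lambda_{\alpha,u}=\pi_{\alpha,u}^Tg_u$. A discount-optimal policy $u^*_\alpha$ attains the minimum $\lambda^*_\alpha$. The optimal differential cost is $h^*_\alpha=J^*-(c^TJ^*)\mathbf 1$, so approximating $h^*_\alpha$ is the same as approximating $J^*$.

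### 2.2. The cost-shaping LP.

The LP of [3] is

$$\begin{aligned}
\text{minimize}\quad & s_1+\eta s_2\\
\text{subject to}\quad & g_a+\alpha P_a\Phi r+\delta(c^T\Phi r)\mathbf 1-\Phi r+s_1\mathbf 1+s_2\psi\ge0\quad\forall a,\qquad s_2\ge0 .
\end{aligned}\tag{1}$$

The substitution $J=\Phi r-(c^T\Phi r+s_1/\delta)\mathbf 1$, $s=s_2$ turns it into

$$\begin{aligned}
\text{minimize}\quad & \eta s-\delta c^TJ\\
\text{subject to}\quad & J\le g_a+\alpha P_aJ+s\psi\quad\forall a,\qquad s\ge0,\qquad J\in\operatorname{span}\Phi .
\end{aligned}\tag{2}$$

A policy is *greedy* for $J$ if at each state it uses only actions that minimize $g_a+\alpha P_aJ$. The penalty is *admissible* if $\eta\ge(2-\alpha)\pi_{\alpha,u^*_\alpha}^T\psi$.

Take an optimal solution and a greedy policy $u$. Let $B(x)$ be the smallest slack among the constraints at $x$, and set

$$\theta=\frac{\pi_{\alpha,u}^TB}{c^TB},\qquad \beta=\max_{u'}\|I-\alpha P_{u'}\|_{\infty,1/\psi}.$$

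For admissible $\eta$, [3, Theorem 3.1] asserts that

$$\lambda_{\alpha,u}-\lambda^*_\alpha\le\frac{(1+\beta)\eta\max(\theta,1)}{\delta}\min_r\|h^*_\alpha-\Phi r\|_{\infty,1/\psi}.\tag{3}$$

If mixing times are at most $z$, passing to the unperturbed MDP adds $2z\delta$ [3, Corollary 4.1].

### 2.3. The class of instances.

Fix rational numbers $0<\epsilon\le z$ and a *growth function* $\Gamma$, that is, a rational sequence with $\Gamma(0)=1$ and $\Gamma(t)\le\Gamma(t+1)\le2\Gamma(t)$.

**Definition 2.1.** The class $\mathcal C(\epsilon,z,\Gamma)$ consists of the instances with the following properties.

- **(A1)** For every $\alpha\in(0,1)$, $\min_r\|J^*_\alpha-\Phi r\|_{\infty,1/\psi}\le\epsilon$.
- **(A2)** Every policy $u$ has an average cost $\lambda_u$ with $\big|\sum_{t<T}(P_u^tg_u)(x)-T\lambda_u\big|\le z$ for all $x$ and $T$.
- **(A3)** For all $a$, $P_a\psi\le2\psi$. For every $\alpha\in(0,1)$, some $u^*_\alpha$ satisfies $\pi_{\alpha,u^*_\alpha}^T\psi\le2c^T\psi$ for all $c$.
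- **(A4)** For all $u$ and $t$, $(P_u^t\psi)(x_0)\le\Gamma(t)$.

The *loss* of $u$ is $\lambda_u-\lambda^*$, where $\lambda^*=\min_u\lambda_u$.

Condition (A2) bounds the mixing time of [3, Definition 4.1] for every restart distribution. Condition (A3) gives $\beta\le3$, and it makes $\eta=8$ admissible whenever $c^T\psi\le2$. For such $c$, conditions (A1)–(A3) control everything in the bound of [3] except $\theta$. When $\Gamma(t)=2^t$, condition (A4) adds only the normalization $\psi(x_0)=1$.

Our results are expressed through two horizons,

$$N_j=\min\{N\ge2:\ \epsilon N^j\Gamma(N)\ge z\},\qquad j=1,2.$$

Minimality, together with $\epsilon\le z$ and $\Gamma(t+1)\le2\Gamma(t)$, gives

$$z\le\epsilon N_j^{\,j}\,\Gamma(N_j)\le16z.\tag{4}$$

The two columns of the table in §1 are $z/N_1$ and $z/N_2$. Its rows correspond to $\Gamma_0\equiv1$, to $\Gamma_k(t)=(1+t/(2k))^k$, and to $\Gamma(t)=2^t$.

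## 3. The best-tuned linear program.

**Theorem 3.1.** *Fix $\epsilon$, $z$, and $\Gamma$.*

*(a) Some instance in $\mathcal C(\epsilon,z,\Gamma)$, with two actions and $48N_2$ states, has the following property. For all $\alpha\in(0,1)$, all $c>0$, and all $\eta>0$, every policy that is greedy for an optimal solution of (2) has loss greater than $z/(144N_2)$.*

*(b) For every instance in $\mathcal C(\epsilon,z,\Gamma)$, there are $\alpha\in(0,1)$, $c>0$, an admissible $\eta$, an optimal solution of (2), and a greedy policy whose loss is at most $1252\,z/N_2$.*

Part (a) covers every rule for choosing these parameters, including rules that know the optimal policy. In particular, it covers any positive fixed point $c=\pi_{\alpha,u}$, the ideal choice proposed in [3]. Such a choice can only move the difficulty from $\theta$ to $\eta$. Indeed, take $\delta=1/(576N_2)$ on this instance. By (4), the bound (3) can then hold only if $\eta\max(\theta,1)=\Omega(\Gamma(N_2))$, whatever the positive distribution $c$.

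It is instructive to rescale the costs of the example to $[0,1]$. Every policy then regenerates after $48N_2$ steps on average, the weighted error is at most $9/(N_2\Gamma(N_2))$, and the loss exceeds $1/3$. With $\Gamma(t)=2^t$, an error exponentially small in the regeneration time still produces a constant loss.

### 3.1. A construction.

One construction yields Theorem 3.1(a) and the lower bounds of §4. It starts from a deterministic search problem.

**Definition 3.1.** Let $L\ge2$ be an integer. A *search system of depth $L$* has a finite state set $Y$, a subset of *regular* states, a regular initial state $y_0$, and a distance $d:Y\to[0,L-1]$. Action $a$ at $y$ incurs a *charge* $q(y,a)\in[0,1]$ and leads to a regular state $y'$. We require:

- **(S1)** $d(y')\ge d(y)-q(y,a)$. At each $y$, equality holds for some action, which we call *tight*.
- **(S2)** If $y$ is regular, then $q(y,a)\ge\min\{1,d(y)\}$ for every $a$.

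Irregular states are never entered, but they contribute constraints to the LP. They will make free progress appear possible where it is not.

Given a search system, let $N=N_2$ and put

$$M=2LN,\qquad p=\frac1M,\qquad \nu=\frac p8,\qquad \sigma=z\nu=\frac{z}{16LN}.$$

For *levels* $i=0,\dots,M-1$, define

$$\psi_i=\Gamma(\lfloor i/L\rfloor),\qquad S=\sum_{j<M}\psi_j,\qquad \ell_i=\frac1S\sum_{j\le i}\psi_j .$$

The MDP has states $x=(y,i,\xi)$ with $\xi\in\{0,1\}$, and $x_0=(y_0,0,0)$. The cost is $\sigma\xi$, and $\psi(x)=\psi_i$. At each step, with probability $\nu$, the state is *reset* to $x_0$. Otherwise an action with charge $q$ has three effects:

1. The search state moves from $y$ to $y'$.
2. The level becomes $\min\{i+1,M-1\}$ if $q>0$, and $\max\{i-1,0\}$ if $q=0$.
3. The new value of $\xi$ is 1 with probability $(1-p)\xi+p\ell_iq$.

Resets belong to the MDP and are distinct from the restarts of the algorithm. The *reset-free process* is the same process with resets suppressed.

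The level is a backlog that grows until the search succeeds, and $\ell_i$ is the price of a charge at level $i$. Neighboring prices differ by $\psi_i/S$, which the weighted norm tolerates. The bit $\xi$ delays payments by about $M$ steps. This delay keeps the basis accurate even when restarts are frequent.

**Lemma 3.1.** *Suppose that the span of $\Phi$ contains the functions $1$, $\xi$, and $\ell_id(y)$.*

*(a) The instance belongs to $\mathcal C(\epsilon,z,\Gamma)$.*

*(b) Every policy that is greedy for $\xi+\ell_id(y)$ has loss zero.*

*(c) Let $u$ have loss at most $z/(48LN)$. In the reset-free process started at $x_0$, with probability at least $1/4$, $u$ incurs a charge smaller than 1 during the first $24M$ steps.*

By part (b), perfect weights exist in every instance built in this way. The difficulty lies in finding them.

## 4. Polynomial-time planners.

To compare the LP with other algorithms, we restrict attention to problems on which it can be solved. Let $\phi(x)$ be the row of $\Phi$ at $x$. The constraint indexed by $(x,a)$ is determined by the vector

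$$R(x,a)=\big(g_a(x),\ \phi(x),\ (P_a\Phi)(x),\ \psi(x)\big).$$

**Definition 4.1.** Consider a family of instances described by strings, in which $K$ and the lengths of states and actions are polynomial in the length of the description. The family is *tractable* if polynomial-time procedures

1. evaluate $g_a(x)$, $\phi(x)$, and $\psi(x)$, and list the nonzero transition probabilities from $(x,a)$, all of which are rational; and
2. minimize any given rational linear function of $R(x,a)$, both over all pairs $(x,a)$ and over $a$ for a given $x$.

On a tractable family, the ellipsoid method solves (1) in polynomial time given $\alpha$, $\eta$, and $c^T\Phi$. Greedy actions are also computable in polynomial time.

A *planner* is a randomized polynomial-time algorithm that reads a description and outputs a policy. The policy is a circuit mapping each state to a list of actions with rational probabilities. The planner *attains* a given loss if, on every instance of the family, its output has at most that loss with probability at least $1/2$. Some restriction on memory is needed here, since a controller with unlimited memory could search exhaustively during a transient that the long-run average ignores.

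**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold for all fixed $\epsilon$, $z$, and $\Gamma$.*

*(a) On every tractable family in $\mathcal C(\epsilon,z,\Gamma)$, some deterministic planner attains loss $100z/N_2$.*

*(b) Unless NP = RP, there is a tractable family in $\mathcal C(\epsilon,z,\Gamma)$, with exponentially many actions, on which no planner attains loss $z/(CN_2)$.*

The policy in (a) solves one LP at each state it visits, and it needs no restart distribution. Together, Theorems 3.1 and 4.1 show that the ideally tuned cost-shaping LP has the best worst-case guarantee available in polynomial time, up to an absolute constant.

With few actions we obtain the same exponents.

**Theorem 4.2.** *Fix an integer $k\ge0$ and numbers $b,\gamma>0$. There is a tractable family of three-action instances, each in $\mathcal C(\epsilon,1,\Gamma_k)$ with $1/\epsilon$ a fixed power of $K$, on which no planner attains loss $K^b\epsilon^{\gamma+1/(k+2)}$ unless NP = RP.*

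## 5. Arbitrary weights.

Theorem 3.1 keeps the slack function fixed, and Theorem 4.1 limits computation. The next result removes both restrictions for methods that act greedily on a function in the given span.

**Theorem 5.1.** *(a) For every instance in $\mathcal C(\epsilon,z,\Gamma)$, there are $\alpha$ and $J\in\operatorname{span}\Phi$ such that all greedy policies have loss at most $68z/N_1$.*

*(b) For some two-action instance in $\mathcal C(\epsilon,z,\Gamma)$, all greedy policies, for all $\alpha$ and all $J\in\operatorname{span}\Phi$, have loss at least $z/(12N_1)$.*

This separates two sources of loss. The factor $\Gamma(N)$ in the definition of $N_2$ affects even an oracle's choice of weights. The additional power of $N$ is the cost of computing a policy. For quadratic growth, the exponent $1/2$ suggested by the bound of [3] becomes $1/3$ for an oracle and $1/4$ for the LP.

## 6. Countable state spaces.

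In this section we use the LP in the form (1) and do not require constants in the span. Assumption 3.1 of [3] asks that $J^*$, $\psi$, and the basis functions be integrable under $\pi_{\alpha,u^*_\alpha}$. This does not suffice for (3).

**Theorem 6.1.** *Let $\alpha\in(0,1)$ and $\epsilon\in(0,1/2]$. There is a countable two-action MDP with costs in $[0,1]$ and all mixing times at most 2, together with one basis function and a distribution $c>0$, for which the following hold with $\psi\equiv1$ and $\eta=2$.*

*(a) Assumption 3.1 of [3] holds, $\eta$ is admissible, $\beta\le2$, and $\min_r\|h^*_\alpha-\Phi r\|_\infty\le2\epsilon$.*

*(b) The LP (1) has a unique optimal solution. Every greedy policy $u$ satisfies*

$$\theta=1-\alpha,\qquad \lambda_{\alpha,u}-\lambda^*_\alpha\ge\alpha(1-\epsilon),\qquad \lambda_u-\lambda^*=1-\epsilon .$$

The right side of (3) is at most $12\epsilon/(1-\alpha)$, so (3) fails for small $\epsilon$. If $\alpha>3/4$, so does [3, Corollary 4.1].

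The gap is in the proof of [3, Lemma A.2]. That proof uses the identity that the one-step drift of $\Phi r$ has mean zero under the stationary distribution of the *greedy* policy. The identity is valid when $\pi_{\alpha,u}^T|\Phi r|<\infty$, and in particular on finite state spaces. In our example this sum is infinite. Once again a hypothesis on a nonoptimal policy is needed.

## 7. Relation to prior work.

The smoothed LP of Desai et al. [5] has a value-approximation bound that is optimized over all weight functions $\psi$. It assumes access to the occupation measure of an optimal policy, and its performance bound involves the occupation measure of the greedy policy. Theorem 5.1(b) applies to it even with that access. Theorem 4.1(b) applies to any polynomial-time implementation without it, and likewise to the LP studied by Veatch [16].

Le Tallec and Weber [11], de Farias and Weber [4], and Li et al. [12] select weights by a fixed-point condition. The proof of Theorem 3.1(b) adapts that idea. Our fixed point uses a finite-horizon occupation measure, so that (A4) controls $c^T\psi$. The planner in Theorem 4.1(a) follows Lakshminarayanan et al. [10] and especially Shariff and Szepesvári [14], who solve an LP at the current state and read an action distribution from its dual. Lemma A.2(i) below is a case of [5, Lemma 2]. The proof of Theorem 3.1(a) uses the familiar fact that, under state aggregation, the approximate LP is the exact LP of a merged MDP.

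The lower bounds of Du et al. [6], Weisz et al. [17], and Kane et al. [9] do not give the planner a solver for the approximate LP, which [3] takes for granted. They also do not concern weighted errors or average cost. From [9] we borrow the reduction from uniquely satisfiable formulas, the linearity of Hamming distance to the solution, and the three actions that flip a variable of a violated clause. The new elements are the irregular states that keep the LP tractable, the backlog that converts growth of $\psi$ into loss, and the delay that gives (A1) for all restart probabilities at once. Theorem 6.1 exploits the classical fact that Bellman's equation can have spurious unbounded solutions [1].

Our lower bounds are worst-case statements. The examples are synthetic, and those of §§3–4 rely on transient states. They do not rule out better rates for structured models, such as the queue in [3, §6], where every policy is stable. We have also not determined the exact dependence on $K$ when the number of actions is bounded.

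## Appendix A. Proofs.

### A.1. Upper bounds.

Throughout this subsection the instance lies in $\mathcal C(\epsilon,z,\Gamma)$, $N\ge2$, and $\alpha=1-1/N$. Let $P_*$ be the transition matrix of the policy in (A3), and let $\bar J\in\operatorname{span}\Phi$ satisfy $|\bar J-J^*|\le\epsilon\psi$. Define

$$W=(I-\alpha P_*)^{-1}\psi,\qquad \Delta_u=g_u+\alpha P_uJ^*-J^* .$$

Then $W=\psi+\alpha P_*W$, and (A3) gives $W\le2N\psi$. Let $\mu_t$ be the law of the state after $t$ steps of $u$ from $x_0$.

**Lemma A.1.** *Every policy satisfies $\lambda_u-\lambda^*\le 4z/N+N^{-1}\sum_{t<N}\mu_t^T\Delta_u$.*

**Proof.** For any policy $v$, summation by parts, as in [3, Theorem 4.1], gives

$$\sum_{t\ge0}\alpha^t(P_v^tg_v-\lambda_v\mathbf 1)=\delta\sum_{T\ge0}\alpha^T\sum_{t\le T}(P_v^tg_v-\lambda_v\mathbf 1).$$

By (A2), every entry is at most $z$ in absolute value. Minimizing over $v$ shows that $h=J^*-(\lambda^*/\delta)\mathbf 1$ satisfies $|h|\le z$. Since $g_u=\lambda^*\mathbf 1+\Delta_u+h-\alpha P_uh$,

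$$\sum_{t<N}\mu_t^Tg_u=N\lambda^*+\sum_{t<N}\mu_t^T\Delta_u+\mu_0^Th-\mu_N^Th+\delta\sum_{t=1}^N\mu_t^Th .$$

The terms containing $h$ total at most $3z$. The left side is at least $N\lambda_u-z$. □

**Lemma A.2.** *(i) If $(J,s)$ is feasible for (2), then $J\le J^*+sW$.*

*(ii) The pair $(\bar J,3\epsilon)$ is feasible for (2).*

*(iii) If $u$ is greedy for $J$, then $\Delta_u\le\alpha P_*(J-J^*)+\alpha P_u(J^*-J)$.*

**Proof.** For (i), iterate the inequality $J-J^*\le\alpha P_*(J-J^*)+s\psi$. For (ii), use $P_a\psi\le2\psi$ to obtain

$$\bar J\le J^*+\epsilon\psi\le g_a+\alpha P_aJ^*+\epsilon\psi\le g_a+\alpha P_a\bar J+3\epsilon\psi .$$

For (iii), greediness gives $g_u+\alpha P_uJ\le g_{u^*_\alpha}+\alpha P_*J=J^*+\alpha P_*(J-J^*)$. □

**Proof of Theorem 3.1(b).** Let $N=N_2$, $G=2\Gamma(N)$, and $\eta=4G$. Since $\psi(x_0)=1$, there is a positive distribution $c_0$ with $c_0^T\psi\le2$. For each policy $u$, put

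$$c_u=\frac12c_0+\frac1{2(N+1)}\sum_{t=0}^N\mu_t .$$

This distribution is positive and continuous in $u$, and $c_u^T\psi\le G$ by (A4). Hence $\delta c_u^TW\le\eta/2$, so $\eta$ is admissible for $c_u$.

For feasible $(J,s)$, let $e=J^*+sW-J$, which is nonnegative by Lemma A.2(i). With $c=c_u$,

$$\eta s-\delta c^TJ+\delta c^TJ^*=\delta c^Te+(\eta-\delta c^TW)s\ge\delta c^T(e+sW)\ge0.\tag{5}$$

So the LP is bounded. Its feasible polyhedron does not depend on $c$, and it contains no line because $s\ge0$ and $J\le J^*+sW$. The minimum is therefore attained in the convex hull $Q$ of its vertices.

Map each pair $((J,s),u)$, with $(J,s)\in Q$, to the product of two sets: the minimizers over $Q$ for the distribution $c_u$, and the policies greedy for $J$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. There $(J,s)$ solves (2) for $c=c_u$, and $u$ is greedy for $J$.

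Comparing with the feasible pair $(\bar J,3\epsilon)$ in (5) yields

$$\delta c^T(e+sW)\le3\eta\epsilon+\delta\epsilon G\le13G\epsilon .$$

By Lemma A.2, $\Delta_u\le sW+P_ue$. Therefore

$$\frac1N\sum_{t<N}\mu_t^T\Delta_u\le\frac{2(N+1)}N\,c^T(e+sW)\le78\,\epsilon N\Gamma(N).$$

Lemma A.1 and (4) bound the loss by $(4+78\cdot16)z/N=1252z/N$. □

**Proof of Theorem 4.1(a).** Let $N=N_2$. At state $x$, solve

$$\begin{aligned}
\text{maximize}\quad&\tau\\
\text{subject to}\quad&\tau\le g_a(x)+\alpha(P_a\Phi r)(x)\quad\forall a,\\
&(\Phi r,3\epsilon)\text{ is feasible for (2)}.
\end{aligned}$$

By Lemma A.2, this LP is feasible and its value satisfies

$$\tau^*\le J^*(x)+3\epsilon\alpha(P_*W)(x)=J^*(x)+3\epsilon\big(W(x)-\psi(x)\big).$$

The optimal dual multipliers of the first group of constraints sum to one. Let $u$ use them as its action probabilities at $x$. By duality, $g_u(x)+\alpha(P_uJ)(x)\le\tau^*$ whenever $(J,3\epsilon)$ is feasible. Taking $J=\bar J$ gives

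$$\Delta_u(x)\le\tau^*+2\epsilon\psi(x)-J^*(x)\le3\epsilon W(x)\le6\epsilon N\psi(x).$$

Lemma A.1, (A4), and (4) bound the loss by $4z/N+6\epsilon N\Gamma(N)\le100z/N$.

Tractability provides a polynomial-time separation procedure for this LP, and its rows have polynomial encoding length. For such an LP with a finite optimum, an optimal dual solution supported on polynomially many rows can be computed in deterministic polynomial time [7, §6.5]. The planner outputs a circuit that performs this computation. □

### A.2. The construction.

**Lemma A.3.** *Consider a finite or countable MDP with costs in $[0,\sigma]$. Suppose that each step resets to $x_0$ with probability $\nu>0$ and otherwise follows a kernel $\tilde P_a$. For $\alpha\in(0,1]$, put $\bar\alpha=\alpha(1-\nu)$ and $\tilde J_u=\sum_t\bar\alpha^t\tilde P_u^tg_u$.*

*(i) If $\alpha<1$, the discounted cost-to-go of $u$ is $\tilde J_u+(\alpha\nu/\delta)\tilde J_u(x_0)\mathbf 1$.*

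*(ii) If $\alpha=1$, then $\lambda_u=\nu\tilde J_u(x_0)$. Moreover, (A2) holds with $z=\sigma/\nu$.*

**Proof.** The function in (i) is a bounded solution of $J=g_u+\alpha P_uJ$. In (ii) we have $g_u-\nu\tilde J_u(x_0)\mathbf 1=\tilde J_u-P_u\tilde J_u$. The deviation in (A2) thus telescopes to $\tilde J_u-P_u^T\tilde J_u$, where $T$ denotes the horizon. Finally, $0\le\tilde J_u\le\sigma/\nu$. □

**Proof of Lemma 3.1.** We proceed in six steps.

*Step 1: reduction to a deterministic problem.* In the reset-free process,

$$\mathrm E\,\xi_{t+1}=(1-p)\,\mathrm E\,\xi_t+p\,\mathrm E[\ell_{i_t}q_t].$$

Multiplying by $\bar\alpha^{t+1}$ and summing gives

$$\tilde J_u=\sigma(A\xi+\kappa V_u),\qquad V_u(x)=\mathrm E_x\sum_{t\ge0}\bar\alpha^t\ell_{i_t}q_t,\tag{6}$$

where $A=1/(1-\bar\alpha+\bar\alpha p)$ and $\kappa=\bar\alpha pA$. Note that

$$0<\kappa\le1,\qquad \kappa(1-\bar\alpha)\le p.\tag{7}$$

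The pair $(y,i)$ evolves deterministically given the actions. Hence $\min_uV_u$ is the value $V(y,i)$ of a deterministic problem. By Lemma A.3, a policy optimal for that problem is optimal for the MDP, and for $\alpha<1$ we have $J^*=\sigma(A\xi+\kappa V)+\text{constant}$.

*Step 2: optimal policies.* At a regular state, a tight action has charge exactly $\min\{1,d(y)\}$, by (S2) and because $d(y')\ge0$.

Start at a regular state with distance $d$. Every action sequence has $d(y_t)\ge d-t$, and hence $q_t\ge\min\{1,(d-t)^+\}$. Tight actions give equality for every $t$. At times $t<d$ all sequences are at the same level, since all earlier charges are positive. At times $t\ge d$ the tight charges vanish. Tight actions therefore minimize every term of $V_u$.

We may thus choose $u^*_\alpha$ to be tight at all regular states. From an arbitrary state, its first step leads to a regular state. Consequently $d(y_t)=q_t=0$ for all $t\ge L$.

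*Step 3: conditions (A2)–(A4).* Condition (A2) follows from Lemma A.3 and $\sigma/\nu=z$. The level rises by at most one per step, and $\psi_j\le2\psi_i$ whenever $j\le i+L$. This gives $P_a\psi\le2\psi$ and (A4).

Under $u^*_\alpha$, the level exceeds its initial value by at most $L$ before the first reset. After that reset it is at most $L-1$, where $\psi=1$. So $\psi$ never exceeds twice its initial value, which proves (A3).

*Step 4: condition (A1).* Fix $(y,i)$. Let $m_-$ and $m_+$ be the least and greatest values of $\bar\alpha^t\ell_j$ over $0\le t<L$ and levels $j$ with $|j-i|<L$.

The optimal trajectory incurs all its charges before time $L$, and by (S1) they total at least $d(y)$. A trajectory of tight actions also incurs all its charges before time $L$, and they total exactly $d(y)$. Hence

$$m_-d(y)\le V(y,i)\le m_+d(y).$$

In the stated ranges,

$$|\ell_j-\ell_i|\le\frac{2L\psi_i}S,\qquad \ell_i\le\frac{M\psi_i}S,\qquad 1-\bar\alpha^t\le L(1-\bar\alpha).$$

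It follows that

$$|V(y,i)-\ell_id(y)|\le\frac{L^2\psi_i}{S}\big(2+(1-\bar\alpha)M\big).$$

By (7) and $pM=1$, the function $J^*$ is within $3\sigma L^2\psi/S$ of $\sigma(A\xi+\kappa\ell_id(y))+\text{constant}$, which lies in the span.

The upper half of the levels gives $S\ge LN\Gamma(N)$. By (4),

$$\frac{3\sigma L^2}{S}\le\frac{3z}{16N^2\Gamma(N)}\le\epsilon .$$

This completes the proof of (a).

*Step 5: part (b).* Costs do not depend on the action. A greedy action therefore minimizes $p\ell_iq+\ell_{i'}d(y')$, where $i'$ is the next level.

Let $y$ be regular. If $d(y)\ge1$, all actions have $q=1$ and the same $i'$, so the minimizers are tight. If $d(y)<1$, the expression is at least $p\ell_id(y)$, with equality exactly for tight actions. Only regular states are reachable from $x_0$. Steps 1 and 2 with $\alpha=1$ now show that the policy is optimal.

*Step 6: part (c).* Take $\alpha=1$. Then $\lambda_u=\sigma\kappa\nu V_u(x_0)$, where $\kappa=(1-\nu)/(9/8-\nu)\ge7/8$. Also $\nu V(y_0,0)\le\nu L\le1/8$.

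Suppose that, with probability greater than $3/4$, the first $24M$ charges all equal 1. On that event, $\ell_{i_t}q_t=1$ for $M\le t<24M$. Thus

$$\nu V_u(x_0)\ge\tfrac34\big((1-\nu)^M-(1-\nu)^{24M}\big)\ge\tfrac34\big(\tfrac78-e^{-3}\big)>\tfrac35 .$$

The loss then exceeds $\frac78(\frac35-\frac18)\sigma>\sigma/3=z/(48LN)$. □

### A.3. Lower bounds.

**Proof of Theorem 3.1(a).** Take $L=3$ and $Y=\{0,1,2,\hat2\}$, with $y_0=2$. Only $\hat2$ is irregular. There are two actions, and the table lists their successors and charges.

| $y$ | $d(y)$ | advance | wait |
|---|---|---|---|
| $0$ | 0 | $0$, charge 0 | $0$, charge 0 |
| $1$ | 1 | $0$, charge 1 | $1$, charge 1 |
| $2$ | 2 | $1$, charge 1 | $2$, charge 1 |
| $\hat2$ | 2 | $1$, charge 1 | $2$, charge 0 |

Conditions (S1) and (S2) hold. The MDP has $8M=48N_2$ states. Let the span consist of all functions that agree at $(2,i,\xi)$ and $(\hat2,i,\xi)$ for every $i$ and $\xi$. Lemma 3.1 applies.

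Let $(J,s)$ solve (2), and hold $s$ fixed. The constraints on $J$ are the exact Bellman inequalities of a merged MDP with costs $g+s\psi$. In that MDP the search states $2$ and $\hat2$ are identified, and the merged state has the actions of both. Since $J$ maximizes $c^TJ$ and $c>0$, it is the optimal cost-to-go of the merged MDP. As in (6),

$$J(y,i,\xi)=\sigma A\xi+\hat V(y,i)+\text{constant}.$$

Here $\hat V$ is the value of the merged deterministic problem with discount $\bar\alpha$ and stage cost $\sigma\kappa\ell_iq+s\psi_i$.

The level falls by at most one per step, and $\psi_i$ is nondecreasing. From level $i$, the terms $s\psi_{i_t}$ therefore contribute at least

$$D_i=s\sum_{t\ge0}\bar\alpha^t\psi_{(i-t)^+}.$$

At the merged state, repeating the free wait costs exactly $D_i$. At search state 1, the first charge is 1. Hence, for every $i$,

$$\hat V(2,i)=D_i<D_i+\sigma\kappa\ell_i\le\hat V(1,i).$$

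In the true MDP, both actions at $(2,i,\xi)$ have charge 1 and differ only in the next search state. Every greedy policy therefore waits. Started from $x_0$, it incurs charge 1 forever. By Lemma 3.1(c), its loss exceeds $z/(144N_2)$. □

The next two proofs use the theorem of Valiant and Vazirani [15] in the following form. Suppose that a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with probability bounded away from zero. Then NP = RP.

**Proof of Theorem 4.1(b).** We use binary codes that correct a constant fraction of errors [8]. Specifically, there is an absolute integer $L\ge2$ such that, for every message length, some code of polynomial length $n$ can be encoded, and decoded from any $m=\lceil n/(L-1)\rceil$ errors, in polynomial time.

Given a uniquely satisfiable formula, let $w$ be the codeword of its solution. Given $v\in\{0,1\}^n$, we can decide in polynomial time whether $\operatorname{dist}(v,w)\le m$, and find $w$ if so. To do this, decode $v$, evaluate the formula on the result, and re-encode.

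*The search system.* A state is a pair $y=(v,f)\in\{0,1\}^n\times\{0,1\}$, and it is regular if $f=1$. Let $y_0=(0^n,1)$ and $d(y)=\operatorname{dist}(v,w)/m$. An action consists of a set $F$ of at most $m$ coordinates and a bit $b$. It leads to $(v',1)$, where $v'$ is $v$ with the coordinates in $F$ flipped. Its charge is

$$q=\begin{cases}|F|/m,&\text{if }b=1\text{ and either }f=0\text{ or }v'=w,\\ 1,&\text{otherwise.}\end{cases}$$

Since $q\ge|F|/m$, the inequality in (S1) holds. Flipping $\min\{m,\operatorname{dist}(v,w)\}$ wrong coordinates with $b=1$ is tight. At a regular state either $q=1$, or $v'=w$ and $q=d(y)$. This gives (S2).

Use the basis

$$1,\quad \xi,\quad \ell_i,\quad \ell_iv_1,\ \dots,\ \ell_iv_n.\tag{8}$$

Hamming distance to $w$ is affine in $v$, so Lemma 3.1 applies. The instance is described by the formula.

*Tractability.* Costs, basis functions, and transitions are computable in polynomial time. For fixed $(i,\xi,q)$, the vector $R(x,a)$ is an explicit affine function of $(v,v')$.

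The triples $(v,v',q)$ that occur are exactly those with $\operatorname{dist}(v,v')\le m$ and $q\in\{1,\operatorname{dist}(v,v')/m\}$, because all of them occur when $f=0$. This set does not depend on the formula.

To minimize a linear function of $R$, enumerate $i$, $\xi$, $|F|$, and $q$. For each coordinate, compute its best contribution when flipped and when not flipped. Then flip the $|F|$ coordinates for which the difference is smallest.

The same procedure, with $v$ fixed, handles a given irregular state. At a given regular state, apply it with $q=1$, and compare the result with the move to $w$ if the decoder finds one. The family is therefore tractable.

*The reduction.* Let $C=48L$, and suppose that a planner attains loss $z/(CN_2)$. Run it, and simulate its policy in the reset-free process from $x_0$ for $24M$ steps. By Lemma 3.1(c), a charge smaller than 1 occurs with probability at least $1/8$. Sampling with polynomially many random bits changes this probability negligibly.

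All visited states are regular, so such a charge means that $v'=w$. Decoding gives the satisfying assignment, and hence NP = RP. □

**Proof of Theorem 4.2.** Take a 3-CNF formula in $n$ variables with unique solution $w$. A search state is a pair $(v,j)$ of an assignment and a clause index. It is regular if $v$ violates clause $j$ or satisfies the whole formula. Put $d(v,j)=\operatorname{dist}(v,w)$ and $L=n+1$.

If $v$ violates clause $j$, action $a\in\{1,2,3\}$ flips the $a$th variable of that clause, at charge 1. Otherwise every action keeps $v$, at charge 0. The next index is the first clause violated by the new assignment, or 1 if there is none. The initial state is $0^n$ with its index chosen by the same rule.

All successors are regular. A violated clause contains a variable on which $v$ and $w$ differ, which gives (S1). Uniqueness of $w$ gives (S2).

Use the basis (8), so that $K=n+3$. Take $z=1$ and $\epsilon=K^{-h}$, where $h$ is an integer with $h\gamma>b+1$. Then $N_2=O(\epsilon^{-1/(k+2)})$ is polynomial in $n$, and all numbers in the construction have polynomial length.

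To minimize a linear function of $R(x,a)$, enumerate $i$, $\xi$, the clause, the values of its variables, and the action. The remaining coordinates can then be optimized separately. So the family is tractable.

For large $n$,

$$K^b\epsilon^{\gamma+1/(k+2)}\le\frac1{48LN_2}.$$

At a regular state, a charge smaller than 1 means that $v=w$. The simulation in the previous proof therefore finds $w$. □

**Proof of Theorem 5.1.** Let $N=N_1$.

(a) In the notation of §A.1, let $u$ be greedy for $\bar J$. Lemma A.2(iii) gives $\Delta_u\le4\epsilon\psi$. By Lemma A.1, (A4), and (4), the loss is at most $4z/N+4\epsilon\Gamma(N)\le68z/N$.

(b) Use states $0,\dots,N$, with $x_0=0$, $\psi(i)=\Gamma(i)$, and $\Phi=\mathbf 1$. Let

$$\epsilon'=\frac z{4N\Gamma(N)}\le\frac\epsilon4,\qquad \nu=\frac1{2N},\qquad f(0)=0,\qquad f(i)=\epsilon'\Gamma(i)\quad(i\ge1).$$

The action *drift* costs $f(i)$. It moves to 0 with probability $\nu$ and otherwise to $\min\{i+1,N\}$. The action *clear* costs $f(i)+\epsilon'/8$ and moves to 0.

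Condition (A4) and the bound $P_a\psi\le2\psi$ are immediate. Costs are at most $\frac98\epsilon'\Gamma(N)\le z\nu$, so Lemma A.3 gives (A2).

Value iteration shows that $J^*$ is nondecreasing. Comparison with *clear* gives $0\le J^*(i)-J^*(0)\le f(i)+\epsilon'/8\le\epsilon\psi(i)$, which is (A1).

If $\alpha\le1/4$, every policy satisfies the second part of (A3), because $\sum_t(2\alpha)^t\le2$. If $\alpha>1/4$, consider the policy that always clears. Its cost-to-go is $f$ plus a constant. A single deviation saves $\epsilon'/8$ and adds at least $\alpha(1-\nu)\epsilon'>3\epsilon'/16$. This policy is therefore optimal, and it never increases $\psi$. So (A3) holds.

Every function in the span is constant, so every greedy policy drifts. Its stationary probability of state $N$ is $(1-\nu)^N\ge1/2$, whereas $\lambda^*\le\epsilon'/8$. Its loss is at least $\frac38\epsilon'\Gamma(N)=3z/(32N)\ge z/(12N)$. □

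### A.4. The countable-state example.

**Proof of Theorem 6.1.** The states are $\mathsf A$, $\mathsf B$, and the integers $n\ge0$. At $\mathsf A$ and $\mathsf B$ both actions lead to 0, at cost 0 and $2\epsilon$ respectively. At $n$, the action *stop* costs $\epsilon$ and leads to 0. The action *go* costs 1 and leads to $n+1$ or 0, with probability $1/2$ each. Lemma A.3 with $\nu=1/2$ bounds all mixing times by 2.

Define the basis function by

$$\phi(\mathsf A)=\phi(0)=0,\qquad \phi(\mathsf B)=\epsilon,\qquad \phi(n+1)=\frac2\alpha\big(\phi(n)-1\big).$$

Then $\phi(n)\le0$ and $\alpha(P_{\rm go}\phi)(n)-\phi(n)=-1$. Choose $c>0$ with $c(\mathsf B)=1/2$ and $\sum_nc(n)|\phi(n)|\le\epsilon/4$. The number $\gamma=\delta c^T\phi$ then lies in $(0,1)$.

(a) Always stopping is optimal. Hence $J^*$ equals $\epsilon/\delta$ on the integers, $\epsilon/\delta-\epsilon$ at $\mathsf A$, and $\epsilon/\delta+\epsilon$ at $\mathsf B$. It follows that $\|h^*_\alpha\|_\infty\le2\epsilon$, so $r=0$ gives the stated error.

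The distribution $\pi_{\alpha,u^*_\alpha}$ is $\delta c$ plus mass $\alpha$ at 0. Assumption 3.1 of [3] therefore holds. Since $\psi\equiv1$, we have $\beta\le2$, and $\eta=2$ is admissible.

(b) Put $\omega=\gamma r+s_1+s_2$. The LP minimizes $\omega-\gamma r+s_2$ subject to $s_2\ge0$ and

$$\omega\ge0,\qquad \epsilon(2-r)+\omega\ge0,\qquad \epsilon-r\phi(n)+\omega\ge0\ \ \forall n,\qquad 1-r+\omega\ge0 .$$

These constraints come from $\mathsf A$, $\mathsf B$, *stop*, and *go*, in that order. The objective is at least $\max\{0,r-1\}-\gamma r\ge-\gamma$. It equals $-\gamma$ only when $r=1$ and $\omega=s_2=0$. This point is feasible, so it is the unique optimum.

At the optimum, every *go* constraint is tight and every *stop* constraint has positive slack. A greedy policy therefore chooses *go* at every integer. The function $B$ equals $\epsilon$ at $\mathsf B$ and vanishes elsewhere. State $\mathsf B$ is entered only by a restart, so

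$$\theta=\frac{\pi_{\alpha,u}(\mathsf B)}{c(\mathsf B)}=\delta .$$

In the perturbed MDP, all policies give the same masses to $\mathsf A$ and $\mathsf B$, and mass at least $\alpha$ to the integers. There the greedy policy pays 1 and the optimal policy pays $\epsilon$. Thus $\lambda_{\alpha,u}-\lambda^*_\alpha\ge\alpha(1-\epsilon)$. Without restarts the process stays on the integers, so $\lambda_u-\lambda^*=1-\epsilon$.

Finally, for $n\ge1$ we have $\pi_{\alpha,u}(n)\ge(\alpha/2)^n\pi_{\alpha,u}(0)$ and $|\phi(n)|\ge(2/\alpha)^n$. Hence $\pi_{\alpha,u}^T|\phi|=\infty$, as stated in §6. □

## References

[1] Bertsekas, D. P. 2001. *Dynamic Programming and Optimal Control*, 2nd ed. Athena Scientific, Belmont, MA.

[2] de Farias, D. P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. *Oper. Res.* **51**(6) 850–865.

[3] de Farias, D. P., B. Van Roy. 2006. A cost-shaping linear program for average-cost approximate dynamic programming with performance guarantees. *Math. Oper. Res.* **31**(3) 597–620.

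[4] de Farias, D. P., T. Weber. 2008. Choosing the cost vector of the linear programming approach to approximate dynamic programming. *Proc. 47th IEEE Conf. Decision and Control*, 67–72.

[5] Desai, V. V., V. F. Farias, C. C. Moallemi. 2012. Approximate dynamic programming via a smoothed linear program. *Oper. Res.* **60**(3) 655–674. Numbering follows arXiv:0908.0506.

[6] Du, S. S., S. M. Kakade, R. Wang, L. F. Yang. 2020. Is a good representation sufficient for sample efficient reinforcement learning? *Internat. Conf. Learning Representations*.

[7] Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[8] Justesen, J. 1972. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory* **18**(5) 652–656.

[9] Kane, D., S. Liu, S. Lovett, G. Mahajan. 2022. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.

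[10] Lakshminarayanan, C., S. Bhatnagar, C. Szepesvári. 2017. A linearly relaxed approximate linear program for Markov decision processes. arXiv:1704.02544.

[11] Le Tallec, Y., T. Weber. 2004. How to choose the state relevance weight of the approximate linear program? Unpublished manuscript, MIT.

[12] Li, S., A. A. Cire, A. Diamant, V. Sarhangian. 2026. Dual-based weight selection for approximate linear programming. arXiv:2608.24629.

[13] Petrik, M., S. Zilberstein. 2011. Robust approximate bilinear programming for value function approximation. *J. Machine Learning Res.* **12** 3027–3063.

[14] Shariff, R., C. Szepesvári. 2020. Efficient planning in large MDPs with weak linear function approximation. arXiv:2007.06184.

[15] Valiant, L. G., V. V. Vazirani. 1986. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* **47** 85–93.

[16] Veatch, M. H. 2013. Approximate linear programming for average cost MDPs. *Math. Oper. Res.* **38**(3) 535–544.

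[17] Weisz, G., P. Amortila, C. Szepesvári. 2021. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *Proc. Algorithmic Learning Theory*. arXiv:2010.01374.
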